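\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for\\ Task-driven Latent Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task-driven Latent Feasibility (TLF) is a safeguarded proximal gradient
method for nonconvex image models. Its convergence theorem, due to Liu
\emph{et al.}, says that accumulation points are critical and that the
iterates have finite length when the objective is semi-algebraic. Results
of this kind are customarily derived from the nonsmooth
Kurdyka--{\L}ojasiewicz inequality. We give a short proof that neither
cites nor reproves that inequality. In each sublevel set of the objective,
we select a point that maximizes the Moreau envelope. Every proximal
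gradient step is then at most a constant times a chord of the resulting
curve. The curve is bounded and its coordinates are piecewise monotone, so
the chords are summable. The only facts imported from semi-algebraic
geometry are the Tarski--Seidenberg theorem and the one-variable
monotonicity theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovering} an image by maximum a posteriori estimation
leads to a problem of the form
\begin{equation}\label{eq:model}
\min_{x\in\mathbb{R}^D} F(x)=f(x)+\psi(x),
\end{equation}
with a smooth data term $f$ and a prior $\psi$ that need not be smooth or
convex. Liu \emph{et al.}~\cite{liu} proposed Task-driven Latent
Feasibility (TLF) and its data-driven variant (DTLF) for this problem. Both
mix a proximal gradient step with the output of a task-specific module, and
keep the mixture only if its objective value is no worse. Their main result
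\cite[Theorems 1 and 2]{liu} consists of sufficient descent, criticality of
accumulation points and, for semi-algebraic $F$, finite length of the
iterates.

The standard route to finite length~\cite{abs,bst}, followed in~\cite{liu},
starts from the nonsmooth Kurdyka--{\L}ojasiewicz (KL)
inequality~\cite{kurdyka,bdls}. One bounds a subgradient by the step length,
arranges for the inequality to hold along the tail of the sequence, and
derives a recursion from a concave desingularizing function. Some variants
apply the inequality to the value function of the subproblem~\cite{bp}. The
simplest complete treatment we know is that of Lewis and Tian~\cite{lt},
who replace subgradients by slopes. It still needs the smooth KL inequality
on manifolds, a stratification, a uniformization over the accumulation set,
and the recursion \cite[Theorems 4.1, 4.3, 5.4 and 6.5]{lt}.

Behind the KL inequality lies the idea of a \emph{talweg}, a curve through
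points of nearly smallest gradient on the level sets. It goes back to
Kurdyka~\cite{kurdyka}. D'Acunto and Kurdyka~\cite{dk} used it to bound the
length of gradient trajectories, and Daniilidis and Drusvyatskiy~\cite{dd}
extended it to sweeping processes. Bolte \emph{et al.}~\cite{bdlm} related
the KL inequality to talwegs and to distances between sublevel sets, with
an application to the proximal algorithm. These talwegs are selected by an
infinitesimal quantity, so further work is needed to reach a discrete
method.

We borrow the idea of choosing a worst point at each level, but measure
``worst'' by the Moreau envelope, which describes the progress of a whole
step. The comparison of a proximal gradient step with this envelope is
standard (see, e.g.,~\cite{stp}). To our knowledge, the selection and the
resulting chord inequality~\eqref{eq:chord} are new. The contributions are
as follows.
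\begin{itemize}
\item We obtain finite length from one chain of inequalities, with no KL
inequality, stratification, subgradient estimate or recursion.
\item We obtain descent and criticality from the same envelope, without
subdifferential calculus. TLF and DTLF are treated together.
\item We state two conditions that the proofs in~\cite{liu} use but its
statements omit, and show that the result is false without them.
\end{itemize}
Section~\ref{sec:conv} contains the entire proof. Section~\ref{sec:ver}
only examines the hypotheses.

\section{The Algorithmic Framework}

We recall the two methods of~\cite{liu}, writing $y^k$ for the point called
$\mathbf{x}^k_{\mathcal F}$ there. Let $L$ be a Lipschitz constant of
$\nabla f$.

\subsection{Task-driven Latent Feasibility (TLF)}

Given $x^k$ and a step size $t_k\in(0,1/L)$, the proximal gradient point
$y^k$ is any minimizer of
\begin{multline*}
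Q_k(z)=f(x^k)+\langle\nabla f(x^k),z-x^k\rangle\\
+\psi(z)+\tfrac{1}{2t_k}\|z-x^k\|^2 .
\end{multline*}
The feasibility module returns a minimizer
$x^k_{\mathcal G}=\mathcal G(x^k)$ of an auxiliary energy $g+\phi$. Put
$w^k=x^k_{\mathcal G}$ and $\alpha_k=\alpha_0\gamma^k$, where
$\alpha_0\ge0$ and $0<\gamma<1$. The update is
\begin{equation}\label{eq:update}
\begin{aligned}
v^k&=\alpha_kw^k+(1-\alpha_k)y^k,\\
x^{k+1}&=\begin{cases}v^k&\text{if }F(v^k)\le F(y^k),\\
y^k&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}

\subsection{Data-driven TLF (DTLF)}

DTLF computes a second candidate $x^k_{\mathcal G_\mu}$ with the help of a
network. It takes this candidate as $w^k$ if
$\|x^k_{\mathcal G_\mu}-x^k\|\le C\|x^k_{\mathcal G}-x^k\|$, for a fixed
$C>0$, and takes $w^k=x^k_{\mathcal G}$ otherwise. It then
applies~\eqref{eq:update}. In both methods, therefore,
\begin{equation}\label{eq:w}
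\|w^k-x^k\|\le\max\{1,C\}\,\|x^k_{\mathcal G}-x^k\| .
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

The first assumption is that of~\cite{liu}.

\begin{assumption}\label{as:F}
$F$ is proper, lower semicontinuous and coercive. The function $f$ is
convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:alg}
(a) There are constants with
$0<\underline t\le t_k\le\bar t<1/L$ for all $k$.
(b) The sequence $\{x^k_{\mathcal G}\}$ is bounded.
\end{assumption}

The proofs in~\cite{liu} use a single step size $s$, which is a special
case of (a). They also use (b), which they attribute to the coercivity of
$F$. That implication fails in general (Section~\ref{sec:ex}). Condition
(b) does hold if $\mathcal G$ always returns the same minimizer, if
$g+\phi$ is coercive, or if $\mathcal G$ is bounded on bounded sets.

Write
\[
r_k=F(x^k),\quad d_k=\|y^k-x^k\|,\quad S(r)=\{F\le r\}.
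\]
The set $S(r)$ is nonempty and compact for every real $r\ge\min F$.
Smoothness and convexity of $f$ give, respectively,
\begin{align*}
Q_k(z)&\ge F(z)+\tfrac{1-t_kL}{2t_k}\|z-x^k\|^2,\\
Q_k(z)&\le F(z)+\tfrac{1}{2t_k}\|z-x^k\|^2 .
\end{align*}
In particular $Q_k$ is coercive, so $y^k$ exists. Since
$r_{k+1}\le F(y^k)$ and $Q_k(y^k)\le Q_k(z)$, every $z$ satisfies
\begin{equation}\label{eq:step}
r_{k+1}+\tfrac{1-t_kL}{2t_k}\,d_k^2\le F(z)+\tfrac{1}{2t_k}\|z-x^k\|^2 .
\end{equation}
Thus $r_1$ is finite, and $\{r_k\}$ is nonincreasing (take $z=x^k$).
Discarding $x^0$ if necessary, we assume that $r_0$ is finite. All iterates
lie in the compact set $S(r_0)$.

Under Assumption~\ref{as:alg}(a), set $\sigma=(1/\bar t-L)/2>0$ and
$\rho=1/(2\underline t)$, and consider the Moreau envelope
\[
M(x)=\inf_z\big\{F(z)+\rho\|z-x\|^2\big\}.
\]
It is finite and satisfies $M\le F$. As an infimum of continuous functions
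of $x$, it is upper semicontinuous. Taking the infimum over $z$
in~\eqref{eq:step} gives
\begin{equation}\label{eq:key}
r_{k+1}+\sigma d_k^2\le M(x^k).
\end{equation}

\begin{thm}\label{thm:crit}
Under Assumptions~\ref{as:F} and~\ref{as:alg}(a), the iterates of TLF or
DTLF have the following properties.\footnote{The first item is printed
in~\cite{liu} with $\mathbf{x}_{\mathcal F}^{k+1}$. The proof there is for
$\mathbf{x}_{\mathcal F}^{k}=y^k$, which is the correct index; see
Section~\ref{sec:ex}.}
\begin{itemize}
\item $F(x^{k+1})\le F(x^k)-\sigma\|y^k-x^k\|^2$ for all $k$.
\item Every accumulation point $x^*$ satisfies $0\in\partial F(x^*)$.
\end{itemize}
\end{thm}

\begin{proof}
The first item follows from~\eqref{eq:key} and $M\le F$. If
$x^{k_j}\to x^*$, then~\eqref{eq:key} and the semicontinuity of $F$ and $M$
give
\[
F(x^*)\le\lim_k r_k\le\limsup_j M(x^{k_j})\le M(x^*).
\]
This says that $F(z)\ge F(x^*)-\rho\|z-x^*\|^2$ for all $z$. By definition,
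$0$ is then a Fr\'echet subgradient of $F$ at $x^*$, and hence a limiting
subgradient.
\end{proof}

A set is \emph{semi-algebraic} if it is a finite union of sets given by
finitely many polynomial equations and inequalities. A map is
semi-algebraic if its graph (over the points where it is finite) is. We use
two textbook facts.
\begin{itemize}
\item \emph{Tarski--Seidenberg theorem} \cite[Ch.~2]{vdd}. A set defined
from semi-algebraic sets by Boolean operations and quantifiers over real
variables is semi-algebraic.
\item \emph{Monotonicity theorem} \cite[Ch.~3, (1.2)]{vdd}. If $u$ is a
real semi-algebraic function on an interval, then finitely many points cut
the interval into open subintervals on each of which $u$ is constant or
strictly monotone.
\end{itemize}
Suppose that $|u|\le R$ on a compact interval with $N$ cut points,
endpoints included. Then every monotone sequence $\{s_j\}$ in the interval
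satisfies
\begin{equation}\label{eq:bv}
\textstyle\sum_j|u(s_{j+1})-u(s_j)|\le 6NR .
\end{equation}
Indeed, the steps within one open subinterval contribute at most $2R$ in
total, and at most $2N$ other terms are nonzero. Continuity of $u$ plays no
role.

\begin{thm}\label{thm:length}
Under Assumptions~\ref{as:F} and~\ref{as:alg}, if $F$ is semi-algebraic,
then the iterates of TLF or DTLF satisfy $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{thm}

\begin{proof}
For $r\in[\min F,r_0]$, the maximizers of $M$ over $S(r)$ form a nonempty
compact set, because $M$ is upper semicontinuous. Let $c(r)$ be the
lexicographically smallest of them. The map $c$ takes values in $S(r_0)$,
so it is bounded. It is semi-algebraic by the Tarski--Seidenberg theorem.

Using in turn~\eqref{eq:key}, the inclusion $x^k\in S(r_k)$, and the
definition of $M$, we get
\begin{align*}
r_{k+1}+\sigma d_k^2&\le M(x^k)\le M(c(r_k))\\
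&\le F(c(r_{k+1}))+\rho\|c(r_{k+1})-c(r_k)\|^2 .
\end{align*}
Since $F(c(r_{k+1}))\le r_{k+1}$, the objective values cancel:
\begin{equation}\label{eq:chord}
\boxed{\,d_k\le\sqrt{\rho/\sigma}\;\|c(r_{k+1})-c(r_k)\|.\,}
\end{equation}
The sequence $\{r_k\}$ is monotone. Applying~\eqref{eq:bv} to each
coordinate of $c$ gives $\sum_kd_k<\infty$.

Finally, \eqref{eq:update} gives
\[
\|x^{k+1}-x^k\|\le d_k+\alpha_0\gamma^k\|w^k-y^k\| .
\]
The factor $\|w^k-y^k\|\le\|w^k-x^k\|+d_k$ is bounded, by~\eqref{eq:w} and
Assumption~\ref{as:alg}(b). So the right-hand side is summable.
\end{proof}

A sequence of finite length converges, and by Theorem~\ref{thm:crit} the
limit is a critical point of $F$.

\begin{remark}
Only $F$ has to be semi-algebraic, not $f$, $\psi$ or the modules.
Convexity of $f$ can be dropped by adding $L/2$ to $\rho$. The proof also
applies verbatim to $F$ definable in an o-minimal structure on the real
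field. Unlike the KL method, it does not treat functions that are merely
assumed to have the KL property.
\end{remark}

\section{Verifications of the Assumptions}\label{sec:ver}

We check the hypotheses on the deblurring model of~\cite{liu}, and then
determine which parts of Assumption~\ref{as:alg} each conclusion needs.

\subsection{Image Deblurring}

Here $F(x)=\frac12\|Kx-b\|^2+\lambda_1\|Wx\|_p$, with an invertible wavelet
transform $W$ and $\lambda_1>0$. For rational $p\in(0,1]$, this function is
semi-algebraic and satisfies Assumption~\ref{as:F}. The auxiliary energy is
\[
\tfrac12\|Kx-b\|^2+\lambda_2(\|\nabla_hx\|_q+\|\nabla_vx\|_q),
\]
with $\lambda_2>0$. If the blur $K$ does not annihilate constant images,
then $x\mapsto(Kx,\nabla_hx,\nabla_vx)$ is injective. For $q\in(0,1]$ the
energy is then coercive, and Assumption~\ref{as:alg}(b) holds.

\subsection{Vanishing Step Sizes}

The first item of Theorem~\ref{thm:crit} does not need the lower bound
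$\underline t$, as~\eqref{eq:step} with $z=x^k$ shows. Neither does
Theorem~\ref{thm:length}. This case lies outside the fixed-step proof
in~\cite{liu}, but a similar selection handles it. We use the
\emph{finiteness lemma} \cite[Ch.~3, (1.7)]{vdd}: if all vertical fibers of
a semi-algebraic subset of $\mathbb R^2$ are finite, then their
cardinalities are bounded.

\begin{prop}\label{prop:small}
Theorem~\ref{thm:length} remains true when Assumption~\ref{as:alg}(a) is
weakened to $0<t_k\le\bar t<1/L$.
\end{prop}

\begin{proof}
Let $m=\min F$. For $h\in(0,1)$ and $r\in[m,r_0+1]$, let $c_h(r)$ be the
lexicographically smallest of the points of $S(r)$ farthest from
$S(\max\{r-h,m\})$. This map is bounded and semi-algebraic in $(h,r)$. For
each $h$, there are finitely many $r$ at which some coordinate of $c_h$ is
neither locally constant nor locally strictly monotone. These serve as cut
points, and the finiteness lemma bounds their number independently of $h$.
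By~\eqref{eq:bv}, all the maps $c_h$ have total variation at most one
constant $V$.

Consider the levels $s_j=m+jh$ in $[m,r_0+1]$. Every point of $S(s_j)$ is
within $\ell_j=\|c_h(s_j)-c_h(s_{j-1})\|$ of $S(s_{j-1})$, because the
farthest point is. Let $j_k=\lceil(r_k-m)/h\rceil$, so that
$x^k\in S(s_{j_k})$. Projecting $x^k$ down one level at a time gives
$z^k\in S(s_{j_{k+1}})$ with
\[
\|z^k-x^k\|\le\textstyle\sum_{j_{k+1}<j\le j_k}\ell_j .
\]
Since $F(z^k)\le r_{k+1}+h$, inequality~\eqref{eq:step} yields
$(1-\bar tL)d_k^2\le\|z^k-x^k\|^2+2\bar th$. The index ranges above are
disjoint, so
\[
\sqrt{1-\bar tL}\,\textstyle\sum_{k<n}d_k\le V+n\sqrt{2\bar th}.
\]
Let $h\to0$ and then $n\to\infty$ to get $\sum_kd_k<\infty$. The last
paragraph of the proof of Theorem~\ref{thm:length} applies unchanged.
\end{proof}

\subsection{Counterexamples}\label{sec:ex}

None of the remaining uses of Assumption~\ref{as:alg} can simply be
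deleted. The following runs of TLF have $L=1$ and $\alpha_k=4^{-k-1}$. In
each, $F$ is semi-algebraic and Assumption~\ref{as:F} holds.

\subsubsection{Criticality can fail if $t_k\to0$}
On $\mathbb R$, take $f(x)=x^2/2$, $\psi=\phi=0$, $g(x)=(x-1)^2$, $x^0=1$
and $t_k=2^{-k-2}$. Then $w^k=1$ and $0<y^k<v^k$, so $v^k$ is always
rejected. The iterates converge to $\prod_k(1-t_k)\ge1/2$, which is not
critical.

\subsubsection{Finite length can fail without (b)}
Take $g=\phi=0$, so that $\mathcal G$ may return any point. Given distinct
points $x^k$, the choice
\begin{equation}\label{eq:steer}
\mathcal G(x^k)=y^k+(x^{k+1}-y^k)/\alpha_k
\end{equation}
makes $v^k=x^{k+1}$. Let $f=0$, $t_k=1/2$, and let $\psi$ be $0$ on
$[-2,2]$ and $+\infty$ elsewhere. Then $y^k=x^k$, and~\eqref{eq:steer}
produces the divergent run $x^k=(-1)^k(1+2^{-k})$. Its first step has
$F(x^1)=F(x^0)$ and $y^1\ne x^0$, so $y^{k+1}$ cannot replace $y^k$ in
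Theorem~\ref{thm:crit}.

\subsubsection{Descent and finite length can fail if $t_k\to1/L$}
On $\mathbb R^2$, let $F(p,q)=+\infty$ unless $p=\pm1$. On those two lines,
let $F=q^2/2$ if $pq\ge0$ and $F=q^2$ if $pq<0$. Take $f=p^2/2$,
$\psi=F-f$, $g=\phi=0$, and prescribe $x^k=(p,q)=(-1)^k(1,-4^{-k})$. Then
\[
Q_k(p',q')=F(p',q')+\tfrac{1-t_k}{2t_k}(p'-p)^2+\tfrac1{2t_k}(q'-q)^2 .
\]
Its minima on the lines $p'=p$ and $p'=-p$ are, respectively,
\[
\frac{q^2}{1+2t_k}\quad\text{and}\quad
\frac{q^2}{2(1+t_k)}+\frac{2(1-t_k)}{t_k}.
\]
Choose $t_k<1$ so close to $1$ that the second is smaller. Then
$y^k=(-p,q/(1+t_k))$ and $F(y^k)>q^2/8>F(x^{k+1})$. Hence~\eqref{eq:steer}
produces the prescribed run. Condition (b) holds because
$\|x^{k+1}-y^k\|\le2\cdot4^{-k}$. But $d_k\ge2$ while $r_k\to0$, so no
$\sigma>0$ works in Theorem~\ref{thm:crit}. The iterates also diverge.

\section{Conclusions}

The convergence of TLF and DTLF follows from the envelope
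inequality~\eqref{eq:key}. Comparing the envelope with $F$ gives descent,
and passing to a limit gives criticality. Maximizing it over sublevel sets
bounds the proximal gradient steps by the chords of one semi-algebraic
curve, which gives finite length.

\begin{thebibliography}{12}

\bibitem{liu} R.~Liu, P.~Mu, J.~Chen, X.~Fan, and Z.~Luo, ``Investigating
task-driven latent feasibility for nonconvex image modeling,''
arXiv:1910.08242, 2019.

\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of
descent methods for semi-algebraic and tame problems: proximal algorithms,
forward-backward splitting, and regularized Gauss--Seidel methods,''
\emph{Math. Program.}, vol.~137, pp.~91--129, 2013.

\bibitem{bst} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Proximal alternating
linearized minimization for nonconvex and nonsmooth problems,''
\emph{Math. Program.}, vol.~146, pp.~459--494, 2014.

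\bibitem{kurdyka} K.~Kurdyka, ``On gradients of functions definable in
o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, pp.~769--783,
1998.

\bibitem{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke
subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18,
pp.~556--572, 2007.

\bibitem{bp} J.~Bolte and E.~Pauwels, ``Majorization-minimization
procedures and convergence of SQP methods for semi-algebraic and tame
programs,'' \emph{Math. Oper. Res.}, vol.~41, 2016; arXiv:1409.8147.

\bibitem{lt} A.~S. Lewis and T.~Tian, ``The complexity of first-order
optimization methods from a metric perspective,'' arXiv:2305.03208, 2023.

\bibitem{dk} D.~D'Acunto and K.~Kurdyka, ``Bounding the length of gradient
trajectories,'' \emph{Ann. Polon. Math.}, vol.~127, 2021.

\bibitem{dd} A.~Daniilidis and D.~Drusvyatskiy, ``Sweeping by a tame
process,'' \emph{Ann. Inst. Fourier}, vol.~67, 2017; arXiv:1412.8581.

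\bibitem{bdlm} J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet,
``Characterizations of {\L}ojasiewicz inequalities and applications,''
arXiv:0802.0826, 2008.

\bibitem{stp} L.~Stella, A.~Themelis, and P.~Patrinos, ``Forward-backward
quasi-Newton methods for nonsmooth optimization problems,''
\emph{Comput. Optim. Appl.}, vol.~67, 2017; arXiv:1604.08096.

\bibitem{vdd} L.~van den Dries, \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
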